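# Approximating the Shapley Value by Resampling Tiers of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are usually approximated from marginal contributions, each of which serves one player, or from coalitions that are reused for all players, as in Stratified SVARM. Reuse saves evaluations, but it exposes every player to the variance caused by all the others. We propose *Tiered SVARM*, which learns which players should share samples. It is unbiased, and with $T$ evaluations its summed mean squared error is $\mathcal O(\kappa^2/T)$ plus a term decaying as $T^{-2}$, where $\kappa$ is a maximum over the polymatroids of total Sobol' indices of the game. A refinement keeps this guarantee and also meets the variance bound of Stratified SVARM for every player, up to a factor $1+\varepsilon$. We prove a matching lower bound for every sufficiently spread variance profile. We also exhibit games on which, at a polynomial budget, the error is smaller by a factor of order $n/\log n$ than that of any method that samples coalitions uniformly given their size.

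## 1 Introduction

A cooperative game records the worth of every coalition of $n$ players, and the Shapley value (Shapley, 1953) divides the total worth among them. In machine learning the players are features or data points, and evaluating a coalition costs a model call or a training run. Exact computation needs all $2^n$ coalitions, so one asks for the best accuracy within a budget of $T$ evaluations.

Sampling marginal contributions gives each player a variance that depends only on its own effect on the game, but the players must split the budget. Kolpaczki et al. (2024) let all players share each evaluation. Their main guarantee bounds each player's variance by roughly $(\log n)/T$ times the variance of the worth among coalitions of equal size. Later work removed the logarithm for bounded games and subtracted surrogates. In these bounds every player still pays for the unexplained variance of the whole game, even if a handful of players cause it.

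**Contribution.** We resample one group of players at a time, keep the others fixed, and learn the groups by convex optimization. The error is governed by a seminorm $\kappa$ of the game.

1. *Tiered SVARM* is unbiased and parameter-free. Its summed mean squared error is $\mathcal O(\kappa^2/T+n^4L^2\log n/T^2)$, where $L$ is the largest absolute marginal contribution (Theorem 1).
2. Our main result strengthens the variance theorem for Stratified SVARM. Given an upper bound on $L$, *Guarded Tiered SVARM* satisfies that theorem for every player up to a factor $1+\varepsilon$. It also attains the new bound with the best symmetric and additive surrogate removed (Theorem 2). Up to constants, its leading term is at most the standard bounds for both sampling paradigms (Proposition 1).
3. The leading term is minimax optimal for every sufficiently spread variance profile, even among adaptive and biased algorithms (Theorem 3).
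4. On an explicit family of games and for $T\ge n^4\log n$, the error is $\mathcal O(\log T/T)$. All size-based sampling methods, and averages of marginal contributions, have error $\Omega(n/T)$ on this family (Theorem 4).

## 2 Related Work

*ApproShapley* (Castro et al., 2009) averages marginal contributions along random orders, and Castro et al. (2017) add stratification and optimal allocation. Sample reuse underlies *KernelSHAP* (Lundberg and Lee, 2017), the Banzhaf estimator of Wang and Jia (2023), and *SVARM* and *Stratified SVARM* (Kolpaczki et al., 2024).

Subsequent guarantees improve the distribution of coalition sizes or the surrogate. With the size distribution of *OFA* (Li and Yu, 2024), bounded games admit summed error $\mathcal O(n/T)$ (Chen et al., 2025; Li, Yu and Low, 2026). *Leverage SHAP* (Musco and Witter, 2025) and the framework of Chen et al. give bounds in terms of the residual of an additive fit. Witter et al. (2025) allow general surrogates, and *EASE* (Liu et al., 2026) optimizes the surrogate together with the law of independently drawn coalitions. Rundel et al. (2026) choose coalitions by Bayesian experimental design. Our gain comes instead from learning how to couple pairs of coalitions.

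The closest idea known to us is the randomized dimension reduction of Kahalé (2020), which estimates one integral by redrawing important inputs more often than others. Our variances are total Sobol' indices in the form of Jansen (1999), and products of two differences were used to estimate such indices by Owen (2013). We use the greedy description of polymatroids (Edmonds, 1970; Lovász, 1983) and subgradient descent on the Lovász extension (Hazan and Kale, 2012). The lower bounds follow the adaptive form of Assouad's method used by Arias-Castro et al. (2013).

## 3 Problem Statement

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge5$, and identify coalitions with vectors $x\in\{0,1\}^n$. A game is a real function $\nu$ on coalitions with $\nu(\emptyset)=0$. For any real function $f$ on coalitions, put $\Delta_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $L(f)=\max_{i,S}|\Delta_if(S)|$. Under $\mathbb E_p$, each player is present independently with probability $p$. By Owen (1972), the Shapley value is

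$$\phi_i(f)=\int_0^1\mathbb E_p[\Delta_if]\,dp. \tag{1}$$

An algorithm evaluates $\nu$ at most $T$ times and returns $\hat\phi$. We consider the individual variances $\mathbb V[\hat\phi_i]$ and the summed error $\mathrm{MSE}=\mathbb E\|\hat\phi-\phi(\nu)\|_2^2$.

For a uniform $\ell$-subset $A$ of $\mathcal N\setminus\{i\}$, let $(\sigma^+_{i,\ell})^2=\mathbb V[\nu(A\cup\{i\})]$ and $(\sigma^-_{i,\ell})^2=\mathbb V[\nu(A)]$. Let $W=2n+1+2\sum_{s=2}^{n-2}\lceil n/s\rceil$ and $\bar T=T-W$. Kolpaczki et al. (2024, Theorems 5 and 6) prove that for $\bar T>0$ Stratified SVARM is unbiased and

$$\mathbb V[\hat\phi_i]\le\frac{\beta_i}{\bar T},\qquad \beta_i:=\frac{2\ln n}{n}\sum_{\ell=1}^{n-3}\big((\sigma^+_{i,\ell})^2+(\sigma^-_{i,\ell+1})^2\big). \tag{2}$$

This is the guarantee we improve. All constants hidden in $\mathcal O$ and $\Omega$ are absolute.

## 4 Tiered SVARM

Cut $[0,1]$ at the points $2^{-k}$ and $1-2^{-k}$ for $1\le k\le\lceil\log_2n\rceil$. This gives $J=2\lceil\log_2n\rceil$ *bands* $I_a$ with lengths $h_a\le1/4$. Summing a geometric series shows that $\sum_a\sqrt{h_a}\le2+\sqrt2<7/2$.

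Under $\mathbb E_a$, draw $p$ uniformly from $I_a$, and then draw two independent coalitions $x,x'$ with inclusion probability $p$. Let $x^B$ agree with $x'$ on $B$ and with $x$ elsewhere. The *variance profile* of $f$ is

$$V_a(B)=\mathbb E_a\left[\frac{(f(x)-f(x^B))^2}{2p(1-p)}\right],\qquad B\subseteq\mathcal N.$$

Its two ends are the quantities behind the two paradigms. Indeed, $V_a(\{i\})=\mathbb E_a[(\Delta_if)^2]$, while $V_a(\mathcal N)$ is the band average of $\mathbb V_p[f]/(p(1-p))$.

For a nonnegative set function $V$, let $P(V)=\{\lambda\ge0:\sum_{i\in B}\lambda_i\le V(B)\text{ for all }B\}$, and define

$$\rho(V)=\max_{\lambda\in P(V)}\sum_i\sqrt{\lambda_i},\qquad \kappa(f)=\sum_{a=1}^Jh_a\,\rho(V_a). \tag{3}$$

Keeping only the singleton constraints in $P(V)$ leads to bounds of marginal-contribution type. Keeping only $B=\mathcal N$ leads to bounds of sample-reuse type. Our algorithm benefits from all $2^n$ constraints.

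A *design* is a positive array $y=(y_{a,i})$ with $\sum_{a,i}h_a/y_{a,i}\le1$. A small entry gives a player many samples in that band. Players with similar entries form a *tier* and are resampled together.

**Algorithm 1: Sample$(f,y)$**, using at most two evaluations.

1. Draw $u$ uniformly from $[0,1)$. In each band $a$, group the players into tiers by the value of $\lfloor\ln y_{a,i}+u\rfloor$.
2. Draw $(a,j)$ with probability $h_a/y_{a,j}$. With the remaining probability, return $X=0$.
3. Let $B$ be the tier of $j$ in band $a$. Draw $p,x,x'$ as under $\mathbb E_a$, then set $x_j=1$ and $x'_j=0$.
4. With $A=\{k:x_k\ne x^B_k\}$, return
$$X=\frac{(f(x)-f(x^B))\,(x-x^B)}{\sum_{k\in A}1/y_{a,k}}\in\mathbb R^n.$$

The design is learned within the compact convex set $\mathcal Y$ of designs with $y_{a,i}\le7n\sqrt{h_a}$. Its diameter is at most $D=7n^{3/2}$.

**Algorithm 2: Learn$(f,M)$**, using at most $4nM$ evaluations. Start at $y^{(1)}_{a,i}=7n\sqrt{h_a}$. For $t=1,\dots,M$:

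1. Draw a band $a$ uniformly, and draw $p,x,x'$ as under $\mathbb E_a$.
2. Sort the players by decreasing $y^{(t)}_{a,k}$, and let $B_k$ be the set of predecessors of $k$.
3. Set $\xi^{(t)}_{a,k}=Jh_a\,\Delta_kf(x)\,\Delta_kf(x^{B_k})$ for all $k$. Set $\xi^{(t)}$ to zero in the other bands.
4. Let $y^{(t+1)}$ be the Euclidean projection of $y^{(t)}-\eta_t\xi^{(t)}$ onto $\mathcal Y$, where $\eta_t=D\,(2\sum_{r\le t}\|\xi^{(r)}\|^2)^{-1/2}$. Make no step while this sum is zero.

Return $\bar y=\frac1M\sum_{t\le M}y^{(t)}$.

*Tiered SVARM* computes $\bar y=\mathrm{Learn}(\nu,\lfloor T/(8n)\rfloor)$ and outputs the mean of $\lfloor T/4\rfloor$ independent calls of $\mathrm{Sample}(\nu,\bar y)$.

**Theoretical analysis.** The following theorem is proved in Appendix B. The algorithm knows none of the quantities in the bounds.

**Theorem 1.** *For every game and every $T\ge8n$, Tiered SVARM is unbiased and*

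$$\mathrm{MSE}\le\frac{41\,\kappa(\nu)^2}{T}+\frac{5500\,n^4J\,L(\nu)^2}{T^2}.$$

*If the values of $\nu$ lie in an interval of length $R$, then also $\mathrm{MSE}\le340\,nR^2/T$.*

Thus the known rate $\mathcal O(n/T)$ for bounded games is retained even when the budget is too small to learn the tiers.

## 5 Guarded Tiered SVARM

Stratified SVARM has two advantages that Theorem 1 does not reproduce. It ignores variation explained by coalition size, and its guarantee holds for each player. We now recover both.

Fix $\varepsilon\in(0,1]$ and a known number $L>0$ with $L\ge L(\nu)$. For worths in $[0,1]$, one can take $L=1$. Put $M=\lfloor\varepsilon\bar T/(80n)\rfloor$ and $m=2nM$. Every step below uses fresh randomness.

**Centering.** For a uniform order $\pi$ of the players, let $\pi_{\le s}$ be its first $s$ players, and let $\Delta^\pi_i$ be the marginal contribution of $i$ to its predecessors. The game

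$$g_\pi(S)=\nu(\pi_{\le|S|})+\sum_{i\in S}\Big(\Delta_i^\pi-\frac{\nu(\mathcal N)}n\Big)$$

has Shapley values $\Delta_i^\pi$. Let $\hat g$ be the mean of $M$ independent copies of $g_\pi$. Put $f=\nu-\hat g$ and compute $\bar y=\mathrm{Learn}(f,M)$.

**Variance estimates.** From $m$ outputs $X^{(t)}$ of $\mathrm{Sample}(f,\bar y)$, compute

$$\bar s_i=\frac1m\Big((16nL)^2+\sum_{t=1}^m(X_i^{(t)})^2\Big).$$

For each $i$, let $\hat\beta_i$ be the mean of $M$ independent copies of

$$\frac{(n-3)\ln n}{n}\Big[(\nu(A\cup\{i\})-\nu(A'\cup\{i\}))^2+(\nu(C)-\nu(C'))^2\Big].$$

Here $\ell$ is uniform on $\{1,\dots,n-3\}$. Given $\ell$, the sets $A,A',C,C'$ are independent uniform subsets of $\mathcal N\setminus\{i\}$ of sizes $\ell,\ell,\ell+1,\ell+1$.

**Selection.** The *tiered estimate* is $\phi(\hat g)$ plus the mean of $m$ further outputs of $\mathrm{Sample}(f,\bar y)$. All steps so far cost at most $20nM\le\varepsilon\bar T/4$ evaluations. Run Stratified SVARM with budget $T-20nM$. Player $i$ receives the tiered estimate if

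$$\frac{\bar s_i}{m}\le\frac{\varepsilon\hat\beta_i}{2\bar T}, \tag{4}$$

and the estimate of Stratified SVARM otherwise.

**Theoretical analysis.** Let $\mathcal G$ be the space of functions $S\mapsto\psi(|S|)+\sum_{i\in S}c_i$, and put $\kappa_*(\nu)=\inf_{g\in\mathcal G}\kappa(\nu-g)\le\kappa(\nu)$. Our main result is proved in Appendix C.

**Theorem 2.** *For every game with $L(\nu)\le L$ and every $\bar T\ge80n/\varepsilon$, Guarded Tiered SVARM is unbiased and satisfies both*

$$\mathbb V[\hat\phi_i]\le(1+\varepsilon)\frac{\beta_i}{\bar T}\quad\text{for every }i\in\mathcal N$$

*and*

$$\sum_{i\in\mathcal N}\mathbb V[\hat\phi_i]=\mathcal O\left(\frac{\kappa_*(\nu)^2}{\varepsilon^2\bar T}+\frac{n^4L^2\log n}{\varepsilon^3\bar T^2}\right).$$

To compare the leading term with earlier guarantees, let $\tau_i^2=\mathbb V[\Delta_i^\pi]$. For a distribution $q$ on the sizes $1,\dots,n-1$, let

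$$\Gamma_q(f)=\sum_{s=1}^{n-1}\frac{n\,\mathbb E_{|S|=s}[f(S)^2]}{s(n-s)\,q_s},$$

where the expectation is over a uniform coalition of size $s$.

**Proposition 1.**

(a) $\kappa_*(\nu)^2\le(\sum_i\tau_i)^2$.

(b) *If $\nu$ depends on $b$ players and its values lie in an interval of length $R$, then $\kappa(\nu)^2\le12bR^2$.*

(c) *Let $q_s\propto\min(s,n-s)^{-t}$ with $t\in[0,1]$. Then $\kappa_*(\nu)^2\le16\,\Gamma_q(\nu-g)$ for every $g\in\mathcal G$ that agrees with $\nu$ at $\emptyset$ and $\mathcal N$.*

The quantity $(\sum_i\tau_i)^2/T$ is the error of averaging $T$ independent marginal contributions, allocated optimally among the players. The quantity $\Gamma_q$ is the parameter in the bounds of Chen et al. (2025). Up to a factor two in $q$, the cases $t=0,\frac12,1$ are the size distributions of Leverage SHAP, OFA and KernelSHAP.

## 6 Lower Bounds

In this section $T_0$ is a sufficiently large absolute constant, $b=3\lceil5\log_3T\rceil$, and $Z$ is any set of $b$ players. Proofs are in Appendix D.

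### 6.1 Prescribed variance profiles

Let $U$ be a monotone set function on $\mathcal N\setminus Z$ with $U(\emptyset)=0$, and put $\sigma^2=U(\mathcal N\setminus Z)$. Let $\mathcal C(U)$ be the class of games that satisfy, in every band,

$$V_a(B)\le U(B)\ \text{ for all }B\subseteq\mathcal N\setminus Z,\qquad V_a(\mathcal N)\le\sigma^2,\qquad L(\nu)^2\le n\sigma^2.$$

**Theorem 3.** *Let $T\ge\max(T_0,n)$ and $b<n$. Every algorithm with budget $T$, possibly adaptive, randomized and biased, has $\mathrm{MSE}=\Omega(\rho(U)^2/T)$ on some game in $\mathcal C(U)$. If moreover $\rho(U)^2\ge b\sigma^2$ and $T\ge n^5$, then Tiered SVARM has $\mathrm{MSE}=\mathcal O(\rho(U)^2/T)$ on all of $\mathcal C(U)$.*

The ratio $\rho(U)^2/\sigma^2\le n$ is an effective number of players. One algorithm is therefore optimal, up to an absolute constant, for all profiles whose effective number of players is at least $b=\mathcal O(\log T)$.

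### 6.2 Size-based sampling

For each size, independently, draw a list of $2T$ uniform coalitions of that size, with or without replacement. In the latter case the list ends when the size is exhausted. Call an algorithm *size-based* if it evaluates only listed coalitions and their complements. It may choose among them adaptively and process the answers arbitrarily.

This covers KernelSHAP, Leverage SHAP, OFA and the main loops of both SVARM algorithms. It also covers paired sampling, learned size distributions, and any surrogate fitted to such samples.

**Theorem 4.** *Let $T\ge\max(T_0,n^2)$ and $b\le n/2$. There is a family of games, each satisfying*

$$\kappa(\nu)^2=\mathcal O(\log T),\qquad L(\nu)^2=\mathcal O(\log T),\qquad \Big(\sum_i\tau_i\Big)^2\ge\frac n{16},$$

*such that every size-based algorithm with budget $T$ has $\mathrm{MSE}=\Omega(n/T)$ on one of them.*

By Theorem 1, Tiered SVARM has error $\mathcal O(\log T/T)$ on the whole family once $T\ge n^4\log n$.

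## 7 Conclusion

Marginal contributions and full sample reuse are the two extreme ways of grouping players. A grouping that is within a constant of the best can be learned from the game. Doing so preserves unbiasedness and, up to a factor $1+\varepsilon$, the individual guarantees of Stratified SVARM. It can reduce the summed error by a factor of order $n/\log n$.

**Limitations and future work.** The full gain is proved only for large polynomial budgets, and we do not know whether the factor $n^4$ is necessary. The gain concerns the summed error, while the individual bound only rules out a loss. Theorem 2, unlike (2) and Theorem 1, needs a known bound $L$. Theorem 3 uses the same profile in all bands and leaves $\mathcal O(\log T)$ players without individual constraints. Other structure, such as low interaction order, can allow smaller errors. Our algorithms can be applied to the residual of a surrogate that captures it. We report no experiments.

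## Appendix A. Variance Profile Analysis

For $v\in\mathbb R^n_{\ge0}$, let $\widehat V_a(v)=\int_0^\infty V_a(\{i:v_i\ge t\})\,dt$ be the Lovász extension. For a design $y$ with rows $y_a$, put

$$F(y)=\sum_ah_a\widehat V_a(y_a).$$

**Lemma 1.** *There are weights $w_a(S)\ge0$, for $S\ne\emptyset$, with $V_a(B)=\sum_{S\cap B\ne\emptyset}w_a(S)$. Moreover,*

$$\widehat V_a(v)=\sum_Sw_a(S)\max_{i\in S}v_i=\max_{\lambda\in P(V_a)}\langle\lambda,v\rangle.$$

*The maximum is attained at $\lambda_k=\mathbb E_a[\Delta_kf(x)\Delta_kf(x^{B_k})]$, where $B_k$ is the set of predecessors of $k$ in an order of decreasing $v$.*

*Proof.* For $p\in(0,1)$, expand $f=\sum_Sf_p(S)\chi_S$ in the orthonormal basis $\chi_S=\prod_{i\in S}\frac{x_i-p}{\sqrt{p(1-p)}}$. Given $p$, the expectation of $\chi_S(x)\chi_{S'}(x^B)$ is $1$ if $S=S'$ and $S\cap B=\emptyset$, and $0$ otherwise. The first claim follows with

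$$w_a(S)=\mathbb E_a\big[f_p(S)^2/(p(1-p))\big].$$

Integrating over $t$ gives the first formula for $\widehat V_a$.

Since $\Delta_kf=\sum_{S\ni k}f_p(S)\chi_{S\setminus\{k\}}/\sqrt{p(1-p)}$, the stated $\lambda_k$ is the sum of $w_a(S)$ over the sets whose first member is $k$. In particular, all weights are finite. This $\lambda$ lies in $P(V_a)$ and has $\langle\lambda,v\rangle=\widehat V_a(v)$. For any $\lambda\in P(V_a)$, integrating the constraints for the sets $\{i:v_i\ge t\}$ gives $\langle\lambda,v\rangle\le\widehat V_a(v)$. ∎

Thus $F$ is convex, monotone and positively homogeneous.

**Lemma 2.**

(a) *The infimum of $F$ over all designs is $\kappa(f)^2$, and $\min_{\mathcal Y}F\le2\kappa(f)^2$.*

(b) $\sum_{a,i}h_a^2V_a(\{i\})\le\kappa(f)^2$.

(c) *$\kappa$ is a seminorm that is invariant under relabeling the players.*

(d) $\|\phi(f)\|_1\le\kappa(f)\le\sum_i\big(\int_0^1\mathbb E_p[(\Delta_if)^2]\,dp\big)^{1/2}$.

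*Proof.* (a) By Lemma 1, $F(y)$ is the maximum of the bilinear form $\sum_{a,i}h_a\lambda_{a,i}y_{a,i}$ over the compact convex set $\prod_aP(V_a)$. The designs form a convex set, so Sion's minimax theorem lets us exchange infimum and maximum. For fixed $\lambda$, the infimum over designs is $(\sum_{a,i}h_a\sqrt{\lambda_{a,i}})^2$ by Cauchy–Schwarz. Its maximum is $\kappa(f)^2$.

Given a design $y$, define $y'$ by $1/y'_{a,i}=1/(2y_{a,i})+1/(7n\sqrt{h_a})$. Then $y'\in\mathcal Y$, because $\sum_a\sqrt{h_a}\le7/2$. Also $y'\le2y$, so $F(y')\le2F(y)$.

(b) Every design has $\max_{i\in S}y_{a,i}\ge h_a|S|$. Hence $F(y)\ge\sum_ah_a^2\sum_Sw_a(S)|S|=\sum_{a,i}h_a^2V_a(\{i\})$. Now apply (a).

(c) Homogeneity and invariance are immediate. Given designs $y,y'$ and $t\in(0,1)$, define a design by $1/y''=t/y+(1-t)/y'$. Fix $a$ and $S$, and put $r=\min_{i\in S}1/y_{a,i}$ and $r'=\min_{i\in S}1/y'_{a,i}$. Since $\sqrt{w_a(S)}$ is a seminorm of the function,

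$$w^{f+g}_a(S)\max_{i\in S}y''_{a,i}\le\frac{\big(\sqrt{w_a^f(S)}+\sqrt{w_a^g(S)}\big)^2}{tr+(1-t)r'}\le\frac{w_a^f(S)}{tr}+\frac{w_a^g(S)}{(1-t)r'}.$$

Summing and using (a) gives $\kappa(f+g)^2\le\kappa(f)^2/t+\kappa(g)^2/(1-t)$. Optimizing $t$ gives the triangle inequality.

(d) The vector $\lambda_i=w_a(\{i\})=\mathbb E_a[(\mathbb E_p\Delta_if)^2]$ lies in $P(V_a)$, and $h_a\sqrt{\lambda_i}\ge|\int_{I_a}\mathbb E_p[\Delta_if]\,dp|$. With (1), this gives the lower bound. For the upper bound, use $\rho(V_a)\le\sum_i\sqrt{V_a(\{i\})}$ and Jensen's inequality over the bands. ∎

**Lemma 3.** *If the values of $f$ lie in an interval of length $R$, then $V_a(\mathcal N)\le R^2/h_a$.*

*Proof.* On the two outermost bands $h_a\le1/n$, and $V_a(\mathcal N)\le\sum_iV_a(\{i\})\le nR^2$. On the other bands $p(1-p)\ge h_a/2$, while $\mathbb V_p[f]\le R^2/4$. ∎

**Proof of Proposition 1.** For (a), apply Lemma 2(d) to $\nu(S)-\sum_{i\in S}\phi_i(\nu)$. Here we use that the predecessors of $i$ in a uniform order have the mixture distribution in (1).

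For (b), every vector in $P(V_a)$ vanishes on the irrelevant players. Hence $\rho(V_a)\le\sqrt{bV_a(\mathcal N)}$, and Lemma 3 gives $\kappa(\nu)\le(2+\sqrt2)R\sqrt b$.

For (c), put $f=\nu-g$, $s_*=\min(s,n-s)$ and $r(p)=\min(p,1-p)+1/n$. On $I_a$ we have $h_a\le r(p)\le4h_a$. By $\rho(V_a)\le\sqrt{nV_a(\mathcal N)}$ and Cauchy–Schwarz,

$$\kappa(f)^2\le n\Big(\sum_ah_a^{1-t}\Big)\Big(\sum_ah_a^{1+t}V_a(\mathcal N)\Big).$$

The first sum is at most $8\int_0^{1/2}(p+1/n)^{-t}dp\le8n^{t-1}\sum_{s=1}^{n-1}s_*^{-t}$. As $f$ vanishes at $\emptyset$ and $\mathcal N$, the second sum is at most

$$\sum_{s=1}^{n-1}\mathbb E_{|S|=s}[f^2]\int_0^1r(p)^t\binom nsp^{s-1}(1-p)^{n-s-1}dp.$$

The integral is $n/(s(n-s))$ times the expectation of the concave function $r^t$ under $\mathrm{Beta}(s,n-s)$. That expectation is at most $r(s/n)^t\le2(s_*/n)^t$. Multiplying the bounds gives $16\,\Gamma_q(f)$. ∎

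## Appendix B. Tiered SVARM Analysis

### B.1 Unbiasedness and second moment

**Lemma 4.** *The output of $\mathrm{Sample}(f,y)$ satisfies $\mathbb E[X]=\phi(f)$ and $\mathbb E\|X\|^2\le e\,F(y)$. If $y\in\mathcal Y$, then $|X_i|\le4nL(f)$.*

*Proof.* Fix $u$, a band $a$, a tier $B$ and $p$. Let $Q$ be the law of $(x,x^B)$ before any coordinate is overwritten, and put $c(A)=\sum_{k\in A}1/y_{a,k}$. Both $Q$ and $X$ are invariant under swapping $x$ and $x^B$. Hence, for any function $\Psi$ and any $j\in B$,

$$\mathbb E_Q[\Psi(X)\mid x_j=1,x_j'=0]=\frac{\mathbb E_Q[\Psi(X)\mathbb 1\{j\in A\}]}{2p(1-p)}.$$

Multiplying by $h_a/y_{a,j}$ and summing over $j\in B$ shows that the tier contributes

$$h_a\,\frac{\mathbb E_Q[\Psi(X)\,c(A)]}{2p(1-p)} \tag{5}$$

to $\mathbb E[\Psi(X)]$, before averaging over $p$ and $u$. Outcomes with $A=\emptyset$ contribute zero.

Take $\Psi(X)=X_i$. Only the tier containing $i$ contributes. The numerator in (5) is

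$$\mathbb E_Q[(f(x)-f(x^B))(x_i-x_i')]=2\,\mathrm{Cov}_p(f,x_i)=2p(1-p)\,\mathbb E_p[\Delta_if].$$

Averaging over $p$ and summing over the bands gives (1).

Now take $\Psi(X)=\|X\|^2=(f(x)-f(x^B))^2|A|/c(A)^2$. Since $|A|/c(A)\le\max_{k\in B}y_{a,k}$, the tier contributes at most $h_aV_a(B)\max_{k\in B}y_{a,k}$ after averaging over $p$. The entries of the tier with label $r\in\mathbb Z$ lie in $[e^{r-u},e^{r+1-u})$. By monotonicity of $V_a$, band $a$ contributes at most

$$h_a\int_0^1\sum_{r\in\mathbb Z}e^{r+1-u}\,V_a(\{k:y_{a,k}\ge e^{r-u}\})\,du=e\,h_a\widehat V_a(y_a).$$

Finally, $|f(x)-f(x^B)|\le L(f)|A|$, so $|X_i|\le L(f)\max_{a,k}y_{a,k}$. On $\mathcal Y$ this maximum is at most $7n/2$. ∎

### B.2 Quality of the learned design

**Lemma 5.** *The output of $\mathrm{Learn}(f,M)$ lies in $\mathcal Y$ and satisfies*

$$\mathbb E[F(\bar y)]\le3\kappa(f)^2+25\,n^3JL(f)^2/M.$$

*Proof.* By Lemma 1, the expectation of $\xi^{(t)}$ given the past is a subgradient of $F$ at $y^{(t)}$. By Lemma 2(b),

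$$\mathbb E\|\xi^{(t)}\|^2\le JL(f)^2\sum_{a,k}h_a^2V_a(\{k\})\le JL(f)^2\kappa(f)^2.$$

We use the standard regret bound for projected gradient descent with the step sizes $\eta_t$ (Orabona, 2019, Section 4.2). On a compact convex set of diameter at most $D$, it states that for every sequence $\xi^{(t)}$ and every point $y$ of the set,

$$\sum_{t\le M}\langle\xi^{(t)},y^{(t)}-y\rangle\le D\Big(2\sum_{t\le M}\|\xi^{(t)}\|^2\Big)^{1/2}.$$

Choose $y$ to minimize $F$ on $\mathcal Y$ and take expectations. Convexity, Jensen's inequality and Lemma 2(a) give

$$\mathbb E[F(\bar y)]\le2\kappa(f)^2+7\kappa(f)\sqrt{2n^3JL(f)^2/M}.$$

The last term is at most $\kappa(f)^2+\frac{49}{2}n^3JL(f)^2/M$. ∎

### B.3 Squared error

**Proof of Theorem 1.** Each of the two phases uses at most $T/2$ evaluations. Given $\bar y$, Lemma 4 shows that the output is unbiased and has error at most $eF(\bar y)/\lfloor T/4\rfloor\le5eF(\bar y)/T$. Lemma 5 with $M\ge T/(16n)$ gives the first bound.

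For the second, every $y\in\mathcal Y$ satisfies $F(y)\le7n\sum_ah_a^{3/2}V_a(\mathcal N)\le\frac{49}2nR^2$ by Lemma 3. ∎

## Appendix C. Guarded Tiered SVARM Analysis

### C.1 Centering

**Lemma 6.** *The function $f=\nu-\hat g$ satisfies $L(f)\le4L$ and $\mathbb E[\kappa(f)^2]\le32\kappa_*(\nu)^2+18n^2L^2/M$.*

*Proof.* The first claim follows from $L(g_\pi)\le3L$.

Let $\mathsf S$ average a function over all relabelings of the players. Let $\mathsf A$ map a function to the additive game with the same Shapley values. Neither operator increases $\kappa$. For $\mathsf S$ this follows from Lemma 2(c). For $\mathsf A$ it follows from Lemma 2(d), whose two bounds coincide on additive games.

The operator $(\mathsf I-\mathsf S)(\mathsf I-\mathsf A)$ annihilates additive functions. It also annihilates symmetric functions, because $\mathsf A$ preserves symmetry. So it annihilates $\mathcal G$, and

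$$\kappa\big((\mathsf I-\mathsf S)(\mathsf I-\mathsf A)\nu\big)\le4\kappa_*(\nu).$$

By efficiency, $\mathsf{SA}\nu(S)=|S|\nu(\mathcal N)/n$. Therefore $(\mathsf I-\mathsf S)(\mathsf I-\mathsf A)\nu=\nu-\mathbb E[g_\pi]$.

Each marginal contribution of $\hat g-\mathbb E[g_\pi]$ has second moment at most $9L^2/M$. Lemma 2(d) and Cauchy–Schwarz give $\mathbb E[\kappa(\hat g-\mathbb E[g_\pi])^2]\le9n^2L^2/M$. The triangle inequality completes the proof. ∎

### C.2 Variance estimates

Put $s_i=\mathbb E[X_i^2\mid f,\bar y]$, $c=(16nL)^2$ and $c'=2n^2L^2\ln n$.

**Lemma 7.** *We have $\mathbb E[s_i/\bar s_i]\le1$, $\mathbb E[\hat\beta_i]=\beta_i$ and $\mathbb E[(\beta_i-2\hat\beta_i)_+]\le c'/M$.*

*Proof.* Condition on $f$ and $\bar y$. Let $Y_t=(X_i^{(t)})^2$, and let $Y_{m+1}$ be one more independent copy. These variables lie in $[0,c]$ by Lemmas 4 and 6. With the convention $0/0=0$, exchangeability gives

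$$\mathbb E\Big[\frac{s_i}{\bar s_i}\Big]=m\,\mathbb E\Big[\frac{Y_{m+1}}{c+\sum_{t\le m}Y_t}\Big]\le m\,\mathbb E\Big[\frac{Y_{m+1}}{\sum_{t\le m+1}Y_t}\Big]\le1.$$

Each term averaged in $\hat\beta_i$ has mean $\beta_i$ and lies in $[0,c']$. Hence $\mathbb V[\hat\beta_i]\le c'\beta_i/M$. The last claim is trivial for $\beta_i=0$. Otherwise it follows from $\beta_i-2\hat\beta_i\le(\beta_i-\hat\beta_i)^2/\beta_i$. ∎

### C.3 Variance and squared error

**Proof of Theorem 2.** Condition on $f$, $\bar y$ and all $\bar s_i,\hat\beta_i$. This fixes the selection, and both candidate estimates remain unbiased. So the output is unbiased.

The tiered estimate has conditional variance at most $s_i/m$. By (2), the other candidate has variance at most $\beta_i/((1-\varepsilon/4)\bar T)\le(1+\varepsilon/3)\beta_i/\bar T$. Writing $E_i$ for the event (4),

$$\mathbb V[\hat\phi_i]\le\mathbb E\Big[\frac{s_i}m\mathbb 1_{E_i}\Big]+\Big(1+\frac\varepsilon3\Big)\frac{\beta_i}{\bar T}\,\mathbb P(E_i^c). \tag{6}$$

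On $E_i$ we have $s_i/m\le\frac{\varepsilon}{2\bar T}\hat\beta_i\,s_i/\bar s_i$. Since $\hat\beta_i$ is independent of $(s_i,\bar s_i)$, Lemma 7 bounds the first term of (6) by $\varepsilon\beta_i/(2\bar T)$. This proves the individual bound.

On $E_i^c$ we have $\beta_i\le4\bar T\bar s_i/(\varepsilon m)+(\beta_i-2\hat\beta_i)_+$. Also $\mathbb E[\bar s_i]=\mathbb E[s_i]+c/m$. So (6) and Lemma 7 give

$$\mathbb V[\hat\phi_i]\le\frac{9\,\mathbb E[s_i]}{\varepsilon m}+\frac{8c}{\varepsilon m^2}+\frac{2c'}{M\bar T}.$$

Lemmas 4, 5 and 6 yield $\sum_i\mathbb E[s_i]=\mathcal O(\kappa_*(\nu)^2+n^3JL^2/M)$. Summing over $i$ and using $M\ge\varepsilon\bar T/(160n)$ and $m\ge\varepsilon\bar T/80$ proves the second bound. ∎

## Appendix D. Lower Bound Analysis

Let $\mathcal M=\{z\in\{0,1\}^Z:b/3\le|z|\le2b/3\}$. Each size in this range has at least $\binom b{b/3}\ge3^{b/3}\ge T^5$ patterns.

For a nonnegative function $\Psi$ on $\mathcal M$, let $[\Psi]$ be the largest of its averages over the patterns of one size. Markov's inequality gives $\mathbb P_p(x_Z\in\mathcal M)\le3\min(p,1-p)$. Therefore

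$$\mathbb E_p[\mathbb 1_{\mathcal M}(x_Z)\Psi(x_Z)]\le[\Psi]\cdot\min\{1,6p(1-p)\}. \tag{7}$$

In the integral (1), a pattern $z$ has weight $\omega(z)=1/\big((b+1)\binom b{|z|}\big)$. We have $\alpha:=\sum_{z\in\mathcal M}\omega(z)\ge1/3$ and $\sum_{z\in\mathcal M}\omega(z)^2\le T^{-5}$.

We use Assouad's argument in the following form. Let $\theta$ have independent uniform signs and fixed nonzero magnitudes. Let $K_i$ be the Kullback–Leibler divergence between the laws of the algorithm's transcript under $\theta$ and under $\theta$ with coordinate $i$ negated, averaged over $\theta$. Convexity of total variation and Pinsker's inequality give, for any statistic $\hat\theta_i$ of the transcript,

$$\mathbb P(\hat\theta_i\theta_i\le0)\ge\tfrac12\big(1-\sqrt{K_i/2}\big). \tag{8}$$

### D.1 Proof of Theorem 3

*Upper bound.* For a game in $\mathcal C(U)$, every $\lambda\in P(V_a)$ restricts to a vector of $P(U)$ and has $\sum_{i\in Z}\lambda_i\le\sigma^2$. Thus $\kappa(\nu)\le\rho(U)+\sigma\sqrt b\le2\rho(U)$. For $T\ge n^5$, the second term of Theorem 1 is $\mathcal O(J\sigma^2/T)$, and $J=\mathcal O(b)$.

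*Construction.* Assume $\rho(U)>0$, and let $\lambda\in P(U)$ attain it. Put

$$H=\Big\{i:\sqrt{\lambda_i}\ge\frac{\rho(U)}{2n}\Big\},\qquad r=\sum_{i\in H}\sqrt{\lambda_i}\ge\frac{\rho(U)}2.$$

For $i\in H$, let $\pi_i=\sqrt{\lambda_i}/r\ge1/(2n)$ and $\delta_i^2=1/(16T\pi_i)$. Then $1/(16T)\le\delta_i^2\le1/8$.

Draw $\theta_i=\pm\delta_i$ with independent uniform signs. For each $z\in\mathcal M$, draw an independent standard Gaussian vector $\zeta(z)\in\mathbb R^H$, and set $G(z)=\theta+\zeta(z)$. Define

$$\nu(x)=\frac1{11}\,\mathbb 1_{\mathcal M}(x_Z)\sum_{i\in H}\sqrt{\lambda_i}\,G_i(x_Z)\,x_i.$$

By (1), $\phi_i=\frac1{11}\sqrt{\lambda_i}(\alpha\theta_i+\bar\zeta_i)$ for $i\in H$, where $\bar\zeta_i=\sum_{z\in\mathcal M}\omega(z)\zeta_i(z)$.

*Membership in the class.* Let $E$ be the event that all of the following hold:

1. $[\zeta_i^2]\le2$ for all $i\in H$, and $[(\sum_i\sqrt{\lambda_i}\zeta_i)^2]\le2\sigma^2$.
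2. $|\bar\zeta_i|\le\delta_i/6$ for all $i\in H$.
3. $\|\zeta(z)\|^2\le8n$ for all $z\in\mathcal M$.
4. $(\sum_i\sqrt{\lambda_i}\theta_i)^2\le4\sigma^2$.

Recall that $\sum_i\lambda_i\le\sigma^2$ and $b<n\le T$. By Chebyshev's inequality and a union bound, conditions 1 and 2 fail with probability $\mathcal O(T^{-3})$. Since $\mathbb E[e^{\chi_n^2/4}]=2^{n/2}$, condition 3 fails with probability at most $(2^{3/2}e^{-2})^n$. By Markov's inequality, condition 4 fails with probability at most $1/32$. Hence $\mathbb P(E^c)\le1/8$ when $T_0$ is large.

On $E$ we have $[G_i^2]\le5$ and $[(\sum_i\sqrt{\lambda_i}G_i)^2]\le12\sigma^2$. By (7), $V_a(\{i\})\le5\lambda_i/121$ for $i\notin Z$. Subadditivity of $V_a$ then gives $V_a(B)\le U(B)$ for $B\subseteq\mathcal N\setminus Z$. For $z\in\mathcal M$,

$$121\,\mathbb E_p[\nu^2\mid x_Z=z]=p^2\Big(\sum_i\sqrt{\lambda_i}G_i(z)\Big)^2+p(1-p)\sum_i\lambda_iG_i(z)^2.$$

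So (7) gives $V_a(\mathcal N)\le6\cdot17\sigma^2/121\le\sigma^2$. Finally, $\|G(z)\|\le4\sqrt n$ implies $L(\nu)\le8\sigma\sqrt n/11$. Thus $\nu\in\mathcal C(U)$ on $E$.

*Information.* An evaluation reveals at most one linear functional of one vector $G(z)$. Orthogonalize this functional against those already observed for the same $z$. The new information at step $t$ is then $\langle v_t,G(z_t)\rangle$, where $v_t$ is zero or a unit vector determined by the past.

If $v_t\ne0$, then given the past and $\theta$ this observation is Gaussian with mean $\langle v_t,\theta\rangle$ and variance one. The chain rule gives $K_i=2\delta_i^2\,\mathbb E\sum_tv_{t,i}^2$. Consequently,

$$\sum_i\pi_i\frac{K_i}2=\frac1{16T}\,\mathbb E\sum_t\|v_t\|^2\le\frac1{16}.$$

By (8) and Jensen's inequality, $\sum_i\pi_i\mathbb P(\hat\phi_i\theta_i\le0)\ge3/8$.

*Error.* On $E$, the value $\phi_i$ has the sign of $\theta_i$, and $|\phi_i|\ge\sqrt{\lambda_i}\delta_i/66$. Since $\lambda_i\delta_i^2=r^2\pi_i/(16T)$,

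$$\mathbb E\big[\mathbb 1_E\|\hat\phi-\phi\|^2\big]\ge\frac{r^2}{66^2\cdot16T}\Big(\frac38-\frac18\Big).$$

So some realization in $E$ has $\mathrm{MSE}=\Omega(\rho(U)^2/T)$. ∎

### D.2 Proof of Theorem 4

Let $\delta=1/(4\sqrt T)\le1/(4n)$. Draw $\theta_i=\pm\delta$ with independent uniform signs for $i\notin Z$. Draw independent standard Gaussians $\zeta(z)$ for $z\in\mathcal M$. Define

$$\nu(x)=\mathbb 1_{\mathcal M}(x_Z)\Big(\zeta(x_Z)+\sum_{i\notin Z}\theta_ix_i\Big)+\frac1{\sqrt n}\,\mathbb 1\Big\{\sum_{i\notin Z}x_i\text{ is odd}\Big\}.$$

The family consists of the realizations with $[\zeta^2]\le2$ and $\max_z|\zeta(z)|\le2\sqrt b$. By Chebyshev's inequality and the Gaussian tail bound, these conditions hold with probability $1-o(1)$ as $T\to\infty$. They imply $L(\nu)=\mathcal O(\sqrt b)$.

*The seminorm.* The first summand has $V_a(\{i\})\le\delta^2$ for $i\notin Z$. By (7), it has $V_a(\mathcal N)\le6[(|\zeta|+1/4)^2]\le25$. Its seminorm is therefore at most $5\sqrt b+1/4$. The second summand has seminorm at most $\sqrt{12}$ by Proposition 1(b). Hence $\kappa(\nu)^2=\mathcal O(b)$.

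*Marginal contributions.* For $i\notin Z$, the second summand contributes $\pm n^{-1/2}$ to $\Delta_i^\pi$. The sign is given by the parity of a uniform number in $\{0,\dots,n-b-1\}$, so its mean is at most $1/(n-b)$ in absolute value. The first summand contributes at most $\delta$ in absolute value. Thus $\tau_i\ge1/(2\sqrt n)$, and $\sum_i\tau_i\ge\sqrt n/4$.

*Size-based algorithms.* A uniform coalition of any fixed size has a prescribed pattern $z\in\mathcal M$ with probability at most $1/\binom b{|z|}\le T^{-5}$. Conditioning on another list entry at most doubles this probability. There are $\mathcal O(n^2T^2)$ pairs of entries. So with probability $1-\mathcal O(T^{-2})$, no two entries have equal or complementary patterns in $\mathcal M$.

Condition on such lists. Given the past and $\theta$, the answer to each new evaluation is either known in advance or Gaussian with variance one and mean $\sum_i\theta_ix_i$ plus a known number. Hence $K_i\le2\delta^2T=1/8$.

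For $i\notin Z$, the value $\phi_i$ is $\alpha\theta_i$ plus a known constant. By (8), $|\hat\phi_i-\phi_i|\ge\delta/3$ with conditional probability at least $3/8$. For large $T_0$, it follows that with probability at least $1/4$ this error occurs and the game belongs to the family. Summing over the at least $n/2$ players outside $Z$, some game in the family has

$$\mathrm{MSE}\ge\frac n2\cdot\frac{\delta^2}{9}\cdot\frac14=\frac{n}{1152\,T}.\qquad∎$$
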